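\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf Exact Solutions and Non-Uniqueness for One-Sided Dynamic Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the set of solutions of the problem that defines the first one-sided
dynamic principal component (ODPC) of Pe\~na, Smucler and Yohai. With
unrestricted lags, we solve the problem exactly, through a convex program, for
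a class of vector autoregressions. The class contains the VARMA model of their
simulations, for which the solution is unique. It also contains panels of
unrelated AR(1) series. For these the ODPC can mix the series, with arbitrary
signs and with weights given by a quadratic program with a hyperbolic secant
kernel. Throughout the class there are exactly $2^{q-1}$ solutions, where $q$
is the number of unrelated groups of series that enter the component. For
Gaussian data we prove that the estimator chooses among them according to the
ground state of a Gaussian spin glass, so that its limit law is uniform on the
solutions. Outside the class no simple description is possible. For VAR(1)
processes arbitrarily close to white noise, the solution set can be
homeomorphic to any nonempty real projective algebraic set. It follows from the
construction that computing the sample ODPC is NP-hard.
\end{abstract}

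\section{Introduction}
\label{sec:intro}

When many time series are replaced by a few components, we need to know what
the components estimate. For the classical methods this is well understood. The
first ordinary principal component is given by a leading eigenvector of the
covariance matrix, and \cite{BaldiHornik} showed that every local minimum of
its reconstruction error is global. \cite{Brillinger} allowed two-sided filters
and obtained an eigenvector problem at each frequency; see also \cite{HHL}.
\cite{PY2016} minimized the sample reconstruction error over components that
need not be filters of the data, and \cite{Smucler} proved that their procedure
is consistent in a dynamic factor model.

\cite{PSY}, henceforth PSY, introduced one-sided dynamic principal components
(ODPC). Neither the component nor the reconstruction uses future values, so
they are suitable for forecasting. No eigenvector formula is available, and the
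estimator is computed by alternating least squares. Theorem 1 of PSY states
that the estimator approaches the \emph{set} of population minimizers. Later
work has considered sparse components \citep{PSY2021} and other dimension
reductions for forecasting \citep{PY2025}. As far as we know, the set itself
has not been studied, apart from the result of PSY on one-factor models with a
diverging number of series. We ask what this set is. In particular, is it a
single point once the trivial indeterminacies are removed, and if it is not,
which point does the estimator choose?

The closest results come from control and communication theory. For a VAR(1)
process, a component without lags can be viewed as a noiseless scalar sensor
that feeds a Kalman filter. \cite{Belabbas} studied noisy sensors in continuous
time. He characterized the critical points and proved that the optimal sensor
is generically unique when the signal to noise ratio is small. Our problem lies
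at the opposite extreme. \cite{Zhang} proved that choosing sensors from a finite
list is NP-hard, whereas the ODPC problem has no discrete constraint.
\cite{Johannesson} made a problem of causal coding over a noisy channel convex,
by working with the product of the two filters and balancing their moduli with
an outer function. We use this device, together with the duality between Hankel
forms and products of analytic functions that goes back to \cite{Nehari}. The
additional difficulty here is that the product must have rank one.

In Section \ref{sec:def} we define the solution set and show that, for
standardized unrelated series with different autocorrelations, it is never a
single point. In Section \ref{sec:exact} we find all the solutions for a class
of vector autoregressions. In Section \ref{sec:sample} we obtain the limit law
of the estimator in this class. In Section \ref{sec:universal} we show that for
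general autoregressions the solution set can have the topology of any real
projective algebraic set, and we deduce that the computation is NP-hard.
Section \ref{sec:conclu} has some final remarks, and the proofs are given in
Section \ref{sec:appen}.

\section{One-sided components and their solution set}
\label{sec:def}

Let $z_t=(z_{t,1},\dots,z_{t,m})'$, $t\in\mathbb{Z}$, be a zero mean second
order stationary process. We always assume the following.

\begin{condition}
\label{cond:spec}
The process $z_t$ has a spectral density whose eigenvalues are bounded and
bounded away from zero.
\end{condition}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the
spectral norm, $\circ$ for the entrywise product and $L$ for the lag operator.
A prime denotes the transpose and a star the conjugate transpose. The symbol
$\int$ is the average over the circle $|\zeta|=1$. Let $H^2$ be the space of
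power series $X(\zeta)=\sum_{h\geq0}X_h\zeta^h$, with real scalar, vector or
matrix coefficients, such that $\|X\|_2^2=\sum_h|X_h|^2=\int|X|^2$ is finite.
Its inner product is $\langle\cdot,\cdot\rangle$.

Let $a$ and $b$ be polynomials with coefficients in $\R^m$ and degrees at most
$k_1$ and $k_2$. They define the component $f_t=a(L)'z_t$ and the
reconstruction $b(L)f_t$. The population intercept is zero and will be omitted.
A constant or a scalar polynomial factor can be moved between $a$ and $b$
without any effect on the reconstruction. We therefore work with the
\emph{reconstruction filter} $K=ba'$, and call $\cK_{k_1,k_2}$ the set of these
filters. By Condition \ref{cond:spec}, different filters give different
reconstructions. The error and the explained variance of $K$ are
\[
\MSE_0(K)=\E|z_t-K(L)z_t|^2,\qquad G(K)=\E|z_t|^2-\MSE_0(K).
\]
Let $G_{k_1,k_2}$ be the maximum of $G$ on $\cK_{k_1,k_2}$, and let
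$\cI_{k_1,k_2}$ be the set of maximizers. This is the solution set of the first
ODPC. The cone $\cK_{k_1,k_2}$ is closed, because $\|ba'\|_2$ has a positive
minimum on $\|a\|_2=\|b\|_2=1$. Since $\MSE_0$ is coercive, $\cI_{k_1,k_2}$ is
not empty.

To allow unrestricted lags, let $\cK_\infty$ be the set of products $K=ba'$
such that $a$, $b$ and $K$ belong to $H^2$. Let $G_\infty$ be the supremum of
$G$ on $\cK_\infty$, and $\cI_\infty$ the set where it is attained.

We call two processes \emph{unrelated} if they are uncorrelated at all leads
and lags. Suppose that the $m$ series are unrelated. Barring ties, the ordinary
principal component picks one of them, and Brillinger's component picks one at
each frequency. In both cases the reconstruction filter is unique and diagonal,
so no series is reconstructed from another. The ODPC behaves differently.

\begin{proposition}
\label{prop:mix}
Assume that the series are unrelated and have unit variances, and that their
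vectors of autocorrelations at lags $1,\dots,k_2$ are not all equal. Then, for
every $k_1\geq0$, we have $G_{k_1,k_2}>1$ and every optimal component involves
at least two series. If an optimal component involves $q$ series, then
$\cI_{k_1,k_2}$ has at least $2^{q-1}$ elements.
\end{proposition}

The reason is that series with different dynamics can be partly separated from
their sum by one-sided filters. In the next section we determine which series
are mixed, and with which weights.

\section{Exact solution for a class of autoregressions}
\label{sec:exact}

Consider the stationary model
\begin{equation}
z_t=Mx_t,\qquad x_t=\Lambda x_{t-1}+u_t,\qquad
\Lambda=\diag(\rho_1,\dots,\rho_m),
\label{eq:model}
\end{equation}
where $u_t$ is white noise with covariance matrix $\Omega$.

\begin{condition}
\label{cond:model}
The process follows \eqref{eq:model}, and
\begin{itemize}
\item[(a)] $\rho_1,\dots,\rho_m$ are distinct numbers in $(-1,1)$, and $M$ and
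$\Omega$ are nonsingular;
\item[(b)] all the entries of $M'M$ and $\Omega$ are nonnegative.
\end{itemize}
\end{condition}

Part (a) describes all nonsingular stable VAR(1) processes with distinct real
roots, and it implies Condition \ref{cond:spec}. Part (b) is a sign restriction
and puts no bound on the strength of the dependence. It holds for unrelated
AR(1) series, where $M=I$ and $\Omega$ is diagonal. It also holds for the VARMA
model in Section 5 of PSY, where $\Omega=I$ and $M$ is a lower triangular
matrix of ones.

Define the positive definite matrices
\[
S=\Big(\frac{1}{1-\rho_i\rho_j}\Big)_{i,j},\qquad P=S\circ\Omega,\qquad
Q=S\circ(M'M).
\]
Note that $P$ is the covariance matrix of $x_t$. Join the indices $i$ and $j$
when $P_{ij}+Q_{ij}>0$, and call the connected components of this graph
\emph{groups}. Different groups generate unrelated parts of $z_t$, which lie in
orthogonal subspaces of $\R^m$. For $y\in(0,\infty)^m$ put $Y=\diag(y)$, and
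consider the problem
\begin{equation}
\text{minimize }\ y'S^{-1}y\quad\text{subject to}\quad
\|Q^{1/2}Y^{-1}P^{1/2}\|\leq1.
\label{eq:program}
\end{equation}

\begin{proposition}
\label{prop:program}
Under Condition \ref{cond:model}, problem \eqref{eq:program} is convex and has
a unique solution $y$. On each group, the vector $c=S^{-1}y$ is either strictly
positive or zero. There is exactly one pair of nonnegative vectors
$\alpha,\beta\in\R^m$ such that
\begin{equation}
\alpha\circ\beta=c,\qquad P\alpha=y\circ\beta,\qquad Q\beta=y\circ\alpha.
\label{eq:ab}
\end{equation}
\end{proposition}

We call a group \emph{active} if $c$ is positive on it. Let $C_1,\dots,C_q$ be
the active groups; since $c\neq0$, we have $q\geq1$. On each of them $\alpha$
is a Perron eigenvector of the corresponding block of $Y^{-1}QY^{-1}P$.
Elsewhere $\alpha$ and $\beta$ vanish. Put
\[
\phi(\zeta)=\sum_{j=1}^m\frac{c_j}{1-\rho_j\zeta}.
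\]
This function has positive real part on the closed unit disc, so $1/\phi$ is a
stable one-sided filter. For $s\in\{-1,1\}^q$, let $D_s$ be the diagonal matrix
with entries $s_l$ on $C_l$ and $1$ on the inactive groups. Define
\begin{equation}
K_s(\zeta)=\frac{M(I-\zeta\Lambda)^{-1}D_s\beta}{\phi(\zeta)}\;
\alpha'D_sM^{-1}.
\label{eq:Ks}
\end{equation}
Looking at $K_s(0)$, we see that $K_s=K_{\tilde s}$ if and only if
$s=\pm\tilde s$.

\begin{theorem}
\label{theo:exact}
Under Condition \ref{cond:model} the following hold.
\begin{itemize}
\item[(a)] $G_\infty$ is the minimum value of \eqref{eq:program}, and
$\cI_\infty=\{K_s:s\in\{-1,1\}^q\}$. Thus there are exactly $2^{q-1}$
solutions.
\item[(b)] There is a constant $c_0$, depending only on the model, such that
every $K\in\cK_\infty$ with $G_\infty-G(K)\leq1$ satisfies
\[
\min_s\|K-K_s\|_2\leq c_0\,\{G_\infty-G(K)\}^{1/4}.
\]
\item[(c)] There is $\delta<1$ such that, uniformly in $k_1\geq0$, both
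$G_\infty-G_{k_1,k_2}$ and the Hausdorff distance in $H^2$ between
$\cI_{k_1,k_2}$ and $\cI_\infty$ are $O(\delta^{k_2})$ as $k_2\to\infty$.
\end{itemize}
\end{theorem}

The VARMA model of PSY has a single group. Its optimal filter with unrestricted
lags is therefore unique, and it is found by convex minimization in $m$
variables.

The component in \eqref{eq:Ks} is $f_t=\alpha'D_sx_t$. It uses no lags, in
agreement with the principle that real-time encoders of a Markov source need
not look at past values of the source \citep{Witsenhausen}. The proof shows
that $\phi$ is the Wold filter of $f_t$.

For unrelated series the solution is more explicit.

\begin{corollary}
\label{cor:ar}
Let $z_{t,1},\dots,z_{t,m}$ be unrelated AR(1) series with standard deviations
$\tau_j>0$ and distinct coefficients $\rho_j=\tanh\theta_j$. Let
$V_{ij}=\sech(\theta_i-\theta_j)$. Then
\begin{equation}
G_\infty=\max_{w\geq0}\;(2\tau'w-w'Vw).
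\label{eq:sech}
\end{equation}
If $w$ is the maximizer, the optimal reconstructions are those obtained from
the components
\[
f_t=\sum_{j=1}^m\pm\sqrt{w_j/\tau_j}\;z_{t,j},
\]
with any choice of signs. Each of them explains the fraction $w_j/\tau_j$ of
the variance of the $j$-th series. If all $\tau_j=1$ and
$|\theta_i-\theta_j|\geq\log5$ for $i\neq j$, then there are $2^{m-1}$
solutions.
\end{corollary}

Thus the dynamics affect the weights only through the differences between the
Fisher transforms of the autoregressive coefficients. For $m=2$, both series
are active precisely when
\[
\sech(\theta_1-\theta_2)<\tau_1/\tau_2<\cosh(\theta_1-\theta_2).
\]
This is an open condition, so the lack of uniqueness is not caused by a tie
between the variances. With unit variances, $G_\infty=2/(1+V_{12})$. For
example, if $\rho_1=0$ and $\rho_2=0.9$, one component explains $69.6\%$ of the
variance of \emph{each} of two independent series.

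With unit variances and $\rho_1=-\rho_2=\rho\neq0$, formula \eqref{eq:Ks} gives
\[
f_t=z_{t,1}\pm z_{t,2},\qquad
\widehat z_{t,1}=\tfrac12(f_t+\rho f_{t-1}),\qquad
\widehat z_{t,2}=\pm\tfrac12(f_t-\rho f_{t-1}),
\]
and $G_\infty=1+\rho^2$. These two filters are then the only solutions for all
$k_1\geq0$ and $k_2\geq1$. The best linear forecast of $f_{t+1}$ from its past
is $\rho^2f_{t-1}$, so the ODPC forecast of $z_{t+1,1}$ is
$\rho\,\widehat z_{t,1}$. It gives the unrelated second series as much weight
as the first, and the sign of that weight depends on the solution chosen.

\section{Limit law of the estimator}
\label{sec:sample}

Given $z_1,\dots,z_T$, let $n=k_1+k_2$ and let $\widehat K$ be any measurable
minimizer over $\cK_{k_1,k_2}$ of
\[
\MSE(K)=\frac{1}{T-n}\sum_{t=n+1}^T|z_t-K(L)z_t|^2.
\]
Write $K_+$ for the solution whose signs are all positive. Let $\Pi_l$ be the
orthogonal projection on the span of the columns of $M$ in $C_l$. Then
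$e^l_t=(I-K_+(L))\Pi_lz_t$ is the part of the residual that is due to the
$l$-th group. For $1\leq i<l\leq q$ define
\[
J_{il}^T=\frac1{\sqrt T}\sum_{t=1}^T(e_t^i)'e_t^l,\qquad\text{and let}\qquad
\mathcal H_T(s)=\sum_{i<l}J^T_{il}\,s_is_l.
\]

\begin{theorem}
\label{theo:sample}
Let $z_t$ be a fixed Gaussian process that satisfies Condition
\ref{cond:model}. Let the lags depend on $T$, with $0\leq k_1\leq k_2$,
$k_2\to\infty$ and $k_2^{10}/T\to0$.
\begin{itemize}
\item[(a)] The variables $J_{il}^T$ converge jointly in law to independent
centred normal variables with positive variances.
\item[(b)] If $\widehat s$ minimizes $\mathcal H_T$ over $\{-1,1\}^q$, then
$\|\widehat K-K_{\widehat s}\|_2\to0$ in probability. The law of $\widehat K$
converges to the uniform distribution on $\cI_\infty$.
\item[(c)] For every $\eta>0$, with probability tending to one, $\MSE$ has a
local minimizer on $\cK_{k_1,k_2}$ within distance $\eta$ of each of the
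$2^{q-1}$ filters $K_s$.
\end{itemize}
The same conclusions hold if an intercept is fitted.
\end{theorem}

For $q=1$, part (b) is consistency in the usual sense. For $q\geq2$, the limit
of $\mathcal H_T$ is the energy of the spin glass of \cite{SK}, with unequal
variances, and the estimated signs are its ground state. Two independent
samples then lead to the same solution with limiting probability $2^{1-q}$. The
idea that a Gaussian fluctuation decides between tied population optima is
familiar from stochastic programming; see \cite{Shapiro}.

The proof of (c) only uses that the second moments are close to those of the
model. Hence, for fixed and large enough $k_2$ and fixed $k_1$, the population
criterion has at least $2^{q-1}$ local minimizers for every process whose
autocovariances at lags $0,\dots,n$ are close enough to those of the model.
Weak dependence between the groups may break the ties, but it does not remove
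the local minima.

\section{Solution sets of general autoregressions}
\label{sec:universal}

The optimal directions for the first ordinary principal component always form a
projective subspace. We now show that there is no comparable restriction for
the ODPC. Let $N_1,\dots,N_d$ be real symmetric $p\times p$ matrices and let
\[
\mathcal V=\{[x]\in\mathbb{RP}^{p-1}:x'N_hx=0,\ h=1,\dots,d\}.
\]

\begin{theorem}
\label{theo:universal}
There is a stationary process $z_t=Az_{t-1}+u_t$ of dimension $m=pd(d+1)$, with
$A^{d+1}=0$ and nonsingular innovation covariance, such that for all
$k_1\geq0$ and $k_2\geq d$:
\begin{itemize}
\item[(a)] $G_{k_1,k_2}\leq1$, with equality if and only if $\mathcal V$ is not
empty;
\item[(b)] if $\mathcal V$ is not empty, $\cI_{k_1,k_2}$ is homeomorphic to
$\mathcal V$.
\end{itemize}
The matrices $A$ and $\E z_tz_t'-I$ can be taken arbitrarily small.
\end{theorem}

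By the Veronese embedding, every real projective algebraic set is homeomorphic
to a set of the form $\mathcal V$. By the Nash--Tognoli theorem
\citep[Chapter 14]{BCR}, this includes every compact smooth manifold without
boundary. Statements of this kind are known as universality theorems, after
\cite{Mnev}. Our construction starts from a system whose two Gramians are
inverse to each other, as they are for all-pass systems \citep{Glover}. The
ODPC then looks for a linear combination of the series that is white noise, and
this amounts to solving quadratic equations.

\begin{corollary}
\label{cor:hard}
The following problem is NP-hard, with or without an intercept. Given rational
data $z_1,\dots,z_T$, an integer $k<T/2$ and a rational number $\lambda$,
decide whether the minimum sample reconstruction error with $k_1=k_2=k$ is at
most $\lambda$.
\end{corollary}

\section{Conclusions and possible extensions}
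\label{sec:conclu}

The set in the consistency theorem of PSY is not a technical convenience. It
can have several points with different forecasts, even for two independent
AR(1) series. A component with large loadings on several series is therefore
not, by itself, evidence that they share a factor. Signs that change between
subsamples are a symptom of the mixing described here. On the positive side,
Theorem \ref{theo:exact} gives the global optimum for a class of strongly
dependent processes, and so it provides a benchmark for iterative algorithms.

Some questions remain. For finite lags, Theorem \ref{theo:exact} locates the
solutions in $2^{q-1}$ exponentially small clusters, but we have not shown that
each cluster is a single point. We have not tried to optimize the growth
condition in Theorem \ref{theo:sample}. Corollary \ref{cor:hard} concerns exact
minimization when $m$ and $k$ are part of the input, and it does not rule out
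good approximations. Finally, it would be useful to find an analogue of
Condition \ref{cond:model}(b) for complex roots.

\section{Appendix}
\label{sec:appen}

We prove the results in the order in which they were stated.

\begin{proof}[Proof of Proposition \ref{prop:mix}]
Let $\gamma_j$ be the vector of autocorrelations of the $j$-th series at lags
$0,\dots,k_2$, and let $\bar\gamma$ be the average of these vectors. Take
$f_t=m^{-1/2}\sum_jz_{t,j}$. The covariance matrix $\Gamma$ of
$(f_t,\dots,f_{t-k_2})'$ has first column $\bar\gamma$, so
$\bar\gamma'\Gamma^{-1}\bar\gamma=1$. Regression on these variables explains
\[
\frac1m\sum_j\gamma_j'\Gamma^{-1}\gamma_j
=1+\frac1m\sum_j(\gamma_j-\bar\gamma)'\Gamma^{-1}(\gamma_j-\bar\gamma)>1.
\]
A component that involves only one series is unrelated to the others, and so it
explains at most $1$.

Let $K=ba'$ be optimal, and write $a_j,b_j$ for the coordinates of $a,b$. If
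$a_j=0$, optimality forces $b_j=0$. Hence there is $i$ with $a_i\neq0$ and
$b_i\neq0$. For any diagonal matrix of signs $D$, the process $Dz_t$ has the
same autocovariances as $z_t$, so $DKD$ is optimal. Its $i$-th row determines
$D_{ii}D_{jj}$ for the $q$ indices $j$ with $a_j\neq0$. This gives $2^{q-1}$
different filters.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:program}]
The matrix $S$ is the Gram matrix in $H^2$ of the linearly independent functions
$\kappa_j(\zeta)=1/(1-\rho_j\zeta)$. So it is positive definite, and by Schur's
product theorem so are $P$ and $Q$. The last two matrices are block diagonal,
with one block for each group. In this proof $l$ runs over all groups. Let
\[
\sigma_l(y)=\|Q_l^{1/2}Y_l^{-1}P_l^{1/2}\|.
\]
The constraint in \eqref{eq:program} says that $\sigma_l(y)\leq1$ for all $l$.

The squared singular values of $Q_l^{1/2}Y_l^{-1}P_l^{1/2}$ are the eigenvalues
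of $U_l=Y_l^{-1}Q_lY_l^{-1}P_l$. This matrix is nonnegative, and its $(i,j)$
entry is positive whenever $P_{ij}+Q_{ij}>0$. Hence it is irreducible. By the
Perron--Frobenius theorem, $\sigma_l^2$ is a simple eigenvalue with a positive
eigenvector $\alpha^l$. In particular, $\sigma_l$ is smooth in $y$. Extend
$\alpha^l$ by zeros, normalize it by $(\alpha^l)'P\alpha^l=1$, and put
$\beta^l=\sigma_l^{-1}Y^{-1}P\alpha^l$. Then $\beta^l$ is positive on the group
and
\begin{equation}
P\alpha^l=\sigma_lY\beta^l,\qquad Q\beta^l=\sigma_lY\alpha^l,\qquad
(\beta^l)'Q\beta^l=1.
\label{eq:perron}
\end{equation}
Thus $Q^{1/2}\beta^l$ and $P^{1/2}\alpha^l$ are unit singular vectors for
$\sigma_l$. The formula for the derivative of a simple singular value gives
\begin{equation}
\frac{\partial\sigma_l}{\partial y_j}
=-\frac{(Q\beta^l)_j(P\alpha^l)_j}{y_j^2}=-\sigma_l^2\alpha_j^l\beta_j^l.
\label{eq:grad}
\end{equation}

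\cite{Kingman} proved that the spectral radius of a nonnegative matrix is
log-convex in a parameter if every entry is log-convex or identically zero.
Each entry of $U_l$ is a nonnegative combination of the log-convex functions
$1/(y_iy_j)$. Hence the feasible set is convex. It contains all sufficiently
large $y$. It is closed in $\R^m$, because the spectral radius dominates the
diagonal entries, so that feasibility implies $y_j^2\geq P_{jj}Q_{jj}$. The
objective is coercive and strictly convex, and so there is a unique minimizer.

The gradients \eqref{eq:grad} are nonzero and have disjoint supports. The
Karush--Kuhn--Tucker conditions therefore hold at the minimizer:
\begin{equation}
c=S^{-1}y=\sum_l\mu_l\,\alpha^l\circ\beta^l,\qquad \mu_l\geq0,\qquad
\mu_l=0\ \text{ if }\sigma_l<1.
\label{eq:kkt}
\end{equation}
So $\alpha=\sum_l\sqrt{\mu_l}\,\alpha^l$ and
$\beta=\sum_l\sqrt{\mu_l}\,\beta^l$ satisfy \eqref{eq:ab}.

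Consider now any nonnegative solution of \eqref{eq:ab}. On an inactive group
$C$ we have $\sum_{j\in C}\alpha_j(P\alpha)_j=\sum_{j\in C}y_jc_j=0$, so
$\alpha$ and $\beta$ vanish there. On an active group $\alpha$ is a positive
eigenvector of $U_l$, hence a multiple of $\alpha^l$, and the multiple is fixed
by $\alpha\circ\beta=c$. This proves uniqueness.
\end{proof}

From now on $y$ is the solution of \eqref{eq:program}, and
$\sigma_l,\alpha^l,\beta^l,\mu_l$ are evaluated at $y$. Let
$R(\zeta)=(I-\zeta\Lambda)^{-1}$ and $W=MR\Omega^{1/2}$. Then
$z_t=W(L)\varepsilon_t$, where $\varepsilon_t$ is white noise with identity
covariance. Both $W$ and $W^{-1}$ are analytic on the closed disc. For
$K\in\cK_\infty$ and $X=KW$,
\begin{equation}
G(K)=2\langle W,X\rangle-\|X\|_2^2.
\label{eq:gain}
\end{equation}
For $\xi\in\R^m$ define the vector functions $p_\xi=MR\xi$ and
$r_\xi=\Omega^{1/2}R\xi$. Since $\langle g,\kappa_j\rangle=g(\rho_j)$ for scalar
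$g\in H^2$, we have
\[
\langle p_\xi,p_\eta\rangle=\xi'Q\eta,\qquad
\langle r_\xi,r_\eta\rangle=\xi'P\eta,\qquad
\phi(\rho_j)=y_j,\qquad \|\phi\|_2^2=y'S^{-1}y.
\]

\begin{lemma}
\label{lemma:poisson}
The functions $\pi_j=\kappa_j+\bar\kappa_j-1$ are linearly independent on the
circle. There we have
\[
|p_\xi|^2=\sum_j\xi_j(Q\xi)_j\pi_j,\qquad
|r_\xi|^2=\sum_j\xi_j(P\xi)_j\pi_j,\qquad
|\phi|^2=\sum_jc_jy_j\pi_j.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:poisson}]
The Fourier coefficients of $\pi_j$ are $\rho_j^{|h|}$, so independence follows
from the Vandermonde determinant. For $|\zeta|=1$, clearing denominators shows
that $\kappa_i\bar\kappa_j=S_{ij}(\kappa_i+\bar\kappa_j-1)$. Multiply this
identity by $\xi_i\xi_j(M'M)_{ij}$, by $\xi_i\xi_j\Omega_{ij}$ or by $c_ic_j$,
and sum over $i$ and $j$.
\end{proof}

Let $m_j$ and $o_j$ be the $j$-th columns of $M$ and $\Omega^{1/2}$. For vector
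functions $p,r\in H^2$ define
\[
\mathcal B(p,r)=\sum_j\frac{\{m_j'p(\rho_j)\}\{o_j'r(\rho_j)\}}{y_j},\qquad
\mathcal E(p,r)=\|p\|_2^2+\|r\|_2^2-2\mathcal B(p,r).
\]
Let $\mathcal N$ be the span of the pairs $(p_{\beta^l},r_{\alpha^l})$ over the
groups with $\sigma_l=1$.

\begin{lemma}
\label{lemma:form}
The form $\mathcal E$ vanishes on $\mathcal N$, and there is $\gamma>0$ such
that $\mathcal E(p,r)\geq\gamma\operatorname{dist}((p,r),\mathcal N)^2$ for all
$p,r\in H^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:form}]
Write $p=p_\xi+p^\perp$ and $r=r_\eta+r^\perp$, where $p^\perp$ is orthogonal to
all the $\kappa_jm_j$ and $r^\perp$ to all the $\kappa_jo_j$. Then
$m_j'p(\rho_j)=(Q\xi)_j$ and $o_j'r(\rho_j)=(P\eta)_j$. With $v=Q^{1/2}\xi$ and
$w=P^{1/2}\eta$,
\[
\mathcal E(p,r)=\|p^\perp\|_2^2+\|r^\perp\|_2^2+|v|^2+|w|^2
-2v'Q^{1/2}Y^{-1}P^{1/2}w.
\]
Use the singular value decomposition of $Q^{1/2}Y^{-1}P^{1/2}$, whose norm is
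at most one. A singular value $\sigma<1$ contributes at least
$(1-\sigma)(v_i^2+w_i^2)$, where $v_i,w_i$ are the corresponding coordinates. A
singular value equal to one contributes $(v_i-w_i)^2$. By simplicity of the
Perron root, there is exactly one of these for each group with $\sigma_l=1$,
with singular vectors $Q^{1/2}\beta^l$ and $P^{1/2}\alpha^l$. Both claims
follow.
\end{proof}

The next identity certifies global optimality.

\begin{lemma}
\label{lemma:certificate}
Let $K\in\cK_\infty$ and $X=KW$. There are $p,r\in H^2$ such that
$\phi X=pr'$ and $|p|^2=|r|^2=|\phi||X|$ almost everywhere on the circle. For
any such pair,
\begin{equation}
\|\phi\|_2^2-G(K)=\int(|X|-|\phi|)^2+\mathcal E(p,r).
\label{eq:certificate}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:certificate}]
If $K=0$, take $p=r=0$. Otherwise $X=bw'$, where $b$ and $w=W'a$ are nonzero
elements of $H^2$. We use standard facts on Hardy spaces
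\citep[Chapter 2]{Duren}. The functions $\log|b|$ and $\log|w|$ are integrable,
so there is a scalar outer function $g$ with $g(0)>0$ and
$|g|^2=|\phi||w|/|b|$ on the circle. Its coefficients are real, because this
modulus is invariant under $\zeta\mapsto\bar\zeta$. Put $p=gb$ and
$r=\phi w/g$. These functions are in the Smirnov class and satisfy
$|p|^2=|r|^2=|\phi||X|$, which is integrable. Hence they belong to $H^2$.

Since $W=\sum_j\kappa_jm_jo_j'$ and $\phi(\rho_j)=y_j$,
\[
\langle W,X\rangle=\sum_jm_j'X(\rho_j)o_j=\mathcal B(p,r).
\]
Moreover $\|p\|_2^2+\|r\|_2^2=2\int|\phi||X|$. Substituting in \eqref{eq:gain}
gives \eqref{eq:certificate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:exact}]
Lemmas \ref{lemma:form} and \ref{lemma:certificate} show that
$G(K)\leq\|\phi\|_2^2$ on $\cK_\infty$. Let $p^s=p_{D_s\beta}$,
$r^s=r_{D_s\alpha}$ and $X_s=K_sW$. Then $\phi X_s=p^s(r^s)'$. By \eqref{eq:ab}
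and Lemma \ref{lemma:poisson},
\begin{equation}
|p^s|=|r^s|=|X_s|=|\phi|\quad\text{on the circle}.
\label{eq:moduli}
\end{equation}
By \eqref{eq:kkt}, $(p^s,r^s)\in\mathcal N$. So both terms on the right of
\eqref{eq:certificate} vanish for $K_s$, and
$G(K_s)=G_\infty=y'S^{-1}y$.

We next prove (b), which completes the proof of (a). Let
$\epsilon=G_\infty-G(K)\leq1$, and take $X,p,r$ as in Lemma
\ref{lemma:certificate}. All implied constants depend only on the model. By
\eqref{eq:certificate} and Lemma \ref{lemma:form}, there is
\[
(\tilde p,\tilde r)=\sum_{l:\,\sigma_l=1}t_l\,(p_{\beta^l},r_{\alpha^l})
\quad\text{with}\quad
\|p-\tilde p\|_2+\|r-\tilde r\|_2=O(\epsilon^{1/2}).
\]
Also by \eqref{eq:certificate},
\[
\int\big||p|^2-|\phi|^2\big|=\int|\phi|\,\big||X|-|\phi|\big|
\leq\|\phi\|_2\,\epsilon^{1/2}.
\]
It follows that $\|p\|_2=O(1)$ and
$\int\big||\tilde p|^2-|\phi|^2\big|=O(\epsilon^{1/2})$. On the other hand,
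Lemma \ref{lemma:poisson}, \eqref{eq:perron} and \eqref{eq:kkt} give
\[
|\tilde p|^2-|\phi|^2
=\sum_{l:\,\sigma_l=1}(t_l^2-\mu_l)\sum_jy_j\alpha_j^l\beta_j^l\pi_j.
\]
The $\pi_j$ are linearly independent, so $t_l^2-\mu_l=O(\epsilon^{1/2})$, and
hence $|t_l|-\sqrt{\mu_l}=O(\epsilon^{1/4})$. For each active group choose
$s_l$ such that $s_lt_l\geq0$. Then
\[
\|p-p^s\|_2+\|r-r^s\|_2=O(\epsilon^{1/4}).
\]
At the points of the circle where $|X|\leq4|\phi|$ we have $|p|\leq2|\phi|$,
and \eqref{eq:moduli} yields
\[
|X-X_s|=\frac{|(p-p^s)(r^s)'+p(r-r^s)'|}{|\phi|}\leq|p-p^s|+2|r-r^s|.
\]
At the other points, $|X-X_s|\leq|X|+|\phi|\leq2(|X|-|\phi|)$. Using
\eqref{eq:certificate} once more, we get $\|X-X_s\|_2=O(\epsilon^{1/4})$. Since
$W^{-1}$ is bounded, (b) follows.

For (c), let $K_s^{[k]}$ be the power series of $K_s$ truncated at degree $k$.
The right factor in \eqref{eq:Ks} is constant, so $K_s^{[k]}\in\cK_{0,k}$. As
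$K_s$ is analytic on the closed disc, there is $\delta<1$ with
\begin{equation}
\sup_{|\zeta|=1}|K_s-K_s^{[k]}|=O(\delta^{4k}).
\label{eq:trunc}
\end{equation}
Hence $G_\infty-G_{k_1,k_2}=O(\delta^{4k_2})$. By (b), every point of
$\cI_{k_1,k_2}$ is within $O(\delta^{k_2})$ of some $K_s$.

For the converse, let $O_s=MD_sM^{-1}$. Since $D_s$ commutes with $M'M$,
$\Lambda$ and $\Omega$, the matrix $O_s$ is an orthogonal involution, and
$O_sz_t$ has the same autocovariances as $z_t$. So the maps
\begin{equation}
K\mapsto O_sKO_s
\label{eq:symmetry}
\end{equation}
are isometries of $H^2$ that preserve $\cK_{k_1,k_2}$ and $G$. They permute the
solutions \eqref{eq:Ks} transitively. Therefore every $K_s$ is within
$O(\delta^{k_2})$ of $\cI_{k_1,k_2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ar}]
Here each series is a group, $P_{jj}=\tau_j^2$, $Q_{jj}=\cosh^2\theta_j$ and
$S_{ij}=V_{ij}\cosh\theta_i\cosh\theta_j$. The constraint in \eqref{eq:program}
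reads $y_j\geq\tau_j\cosh\theta_j$. Put $w_j=c_j\cosh\theta_j$, so that
$y_j=(Vw)_j\cosh\theta_j$. Feasibility and \eqref{eq:kkt} become
\[
w\geq0,\qquad Vw\geq\tau,\qquad (Vw)_j=\tau_j\ \text{ if }w_j>0.
\]
These conditions characterize the maximizer of the strictly concave problem
\eqref{eq:sech}, whose value is $w'Vw=c'Sc=G_\infty$. By \eqref{eq:ab},
\[
P_{jj}\alpha_j^2=Q_{jj}\beta_j^2=c_jy_j=\tau_jw_j.
\]
This gives the weights $\alpha_j$. By \eqref{eq:moduli}, the reconstruction of
the $j$-th series has variance $\beta_j^2\|\kappa_j\|_2^2=\tau_jw_j$. It is
uncorrelated with its residual, since otherwise rescaling one row of $K_s$
would increase $G$. So this is the variance explained in that series.

For the last claim, note that $w_i\leq(Vw)_i=1$ whenever $w_i>0$. If some $w_j$
were zero, we would obtain the contradiction
\[
1\leq(Vw)_j\leq2\sum_{h\geq1}\sech(h\log5)<4\sum_{h\geq1}5^{-h}=1.\qedhere
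\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sample}]
(a) The processes $e_t^l$ are independent Gaussian linear processes with
geometrically decaying coefficients. The sample covariances of such processes
are jointly asymptotically normal, and the covariance matrix of the limit is
the limit of the covariance matrices \citep{Hannan}. Variables $J_{il}^T$ with
different pairs of indices are uncorrelated, because some group occurs in only
one of the pairs. By Parseval's identity, the limit variance of $J_{il}^T$ is
\[
\int\big|W^*\Pi_i(I-K_+)^*(I-K_+)\Pi_lW\big|^2.
\]
Write $K_+=ba'$, with $a=(M')^{-1}\alpha$ and $b=p_\beta/\phi$. By
\eqref{eq:moduli}, $|b|=1$ on the circle. Put $a^l=\Pi_la$ and $b^l=\Pi_lb$.
For an active group $a^l\neq0$, and
\[
\Pi_i(I-K_+)^*(I-K_+)\Pi_l=a^i(a^l)'-b^i(a^l)'-a^i(b^l)^*.
\]
Suppose that this function is zero. Its Fourier coefficients of positive order
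show that $b^i$ is constant. Then
$|b^i|^2|\phi|^2=\sum_{j\in C_i}c_jy_j\pi_j$ is a multiple of
$|\phi|^2=\sum_jc_jy_j\pi_j$. This contradicts Lemma \ref{lemma:poisson}, since
$C_i$ and $C_l$ are both active. So the variance is positive.

(b) Let $\Gamma$ be the covariance matrix of $(z_t',\dots,z_{t-n}')'$, and let
$\widehat\Gamma$ be the matrix of sample second moments over $n<t\leq T$. The
process is Gaussian with summable autocovariances, so the entries of
$\widehat\Gamma-\Gamma$ have mean zero and variance $O(1/T)$, uniformly. Hence
$\|\widehat\Gamma-\Gamma\|=O_P(nT^{-1/2})$. Let $E_K$ be the block row of
coefficients of $I-K$, so that $|E_K|=\|I-K\|_2$. Then
\[
\Delta(K):=\MSE(K)-\MSE_0(K)=\Tr\{E_K(\widehat\Gamma-\Gamma)E_K'\}.
\]
On any fixed ball of $H^2$, both the supremum of $|\Delta|$ and its Lipschitz
constant over $\cK_{k_1,k_2}$ are therefore $O_P(nT^{-1/2})$.

The eigenvalues of $\Gamma$ are bounded away from zero uniformly in $n$. So,
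with probability tending to one, $\widehat K$ exists and, by comparison with
$K=0$, lies in a fixed ball. Write $\bar K_s=K_s^{[k_2]}$. Comparison with
$\bar K_+$ gives
\[
G_\infty-G(\widehat K)=O_P(nT^{-1/2}+\delta^{4k_2}).
\]
By Theorem \ref{theo:exact}(b) and \eqref{eq:trunc}, there is a random
$\tilde s$ such that
\begin{equation}
\|\widehat K-\bar K_{\tilde s}\|_2=O_P(n^{1/4}T^{-1/8}+\delta^{k_2})=o_P(1/n).
\label{eq:near}
\end{equation}

For each $s$, one of the maps \eqref{eq:symmetry} takes $\bar K_{\tilde s}$ to
$\bar K_s$. It takes $\widehat K$ to a filter $\widehat K_s\in\cK_{k_1,k_2}$
with exactly the same population error. Since $\widehat K$ minimizes $\MSE$, we
have $\Delta(\widehat K)\leq\Delta(\widehat K_s)$. The Lipschitz bound and
\eqref{eq:near} give
$\Delta(\bar K_{\tilde s})\leq\Delta(\bar K_s)+o_P(T^{-1/2})$. As
$\MSE_0(\bar K_s)$ does not depend on $s$,
\begin{equation}
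\MSE(\bar K_{\tilde s})\leq\min_s\MSE(\bar K_s)+o_P(T^{-1/2}).
\label{eq:compare}
\end{equation}

Let $\bar e^l_t=(I-\bar K_+(L))\Pi_lz_t$ and $\Pi_0=I-\sum_{l=1}^q\Pi_l$. Since
$\bar K_+\Pi_0=\Pi_0\bar K_+=0$,
\[
z_t-\bar K_s(L)z_t=O_s\Big(\Pi_0z_t+\sum_{l=1}^qs_l\bar e_t^l\Big),
\]
and the vector $\Pi_0z_t$ is orthogonal to each $\bar e_t^l$. Hence
\[
\MSE(\bar K_s)=Z_T+\frac2{T-n}\sum_{i<l}s_is_l
\sum_{t=n+1}^T(\bar e_t^i)'\bar e_t^l,
\]
where $Z_T$ does not depend on $s$. If $v$ and $w$ are independent centred
random vectors with covariance matrices $\Gamma_v$ and $\Gamma_w$, then
$\E(v'w)^2=\Tr(\Gamma_v\Gamma_w)\leq\|\Gamma_v\|\Tr\Gamma_w$. Apply this to
stacked observations of two different groups, bounding $\|\Gamma_v\|$ by means
of the spectral density. By \eqref{eq:trunc}, replacing $\bar e$ by $e$ changes
the inner sum by $O_P(T^{1/2}\delta^{4k_2})$. Adding the first $n$ terms
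changes it by $O_P(n^{1/2})$. Therefore
\[
\MSE(\bar K_s)=Z_T+2T^{-1/2}\{\mathcal H_T(s)+o_P(1)\},
\]
and \eqref{eq:compare} yields
$\mathcal H_T(\tilde s)\leq\min_s\mathcal H_T(s)+o_P(1)$.

By (a), $\mathcal H_T$ converges in law to
$\mathcal H(s)=\sum_{i<l}J_{il}s_is_l$. For $s\neq\pm s'$, the difference
$\mathcal H(s)-\mathcal H(s')$ is a nondegenerate normal variable. So the
minimizer of $\mathcal H$ is almost surely unique up to sign. Consequently
$\tilde s=\pm\widehat s$ with probability tending to one, and \eqref{eq:near}
gives the first claim. For any fixed signs $s_l$, the array $(s_is_lJ_{il})$
has the same law as $(J_{il})$. Hence the minimizer of $\mathcal H$ is uniform
on the $2^{q-1}$ pairs $\pm s$, which gives the second claim.

(c) We may assume that $\eta$ is less than half the smallest distance between
two solutions. By Theorem \ref{theo:exact}(b), a filter at distance exactly
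$\eta$ from $K_s$ has $G_\infty-G(K)\geq\min\{1,(\eta/c_0)^4\}$. On the other
hand, $\bar K_s\to K_s$, and $\Delta$ is uniformly $o_P(1)$ on bounded sets.
So, with probability tending to one, the minimum of $\MSE$ over the compact set
$\{K\in\cK_{k_1,k_2}:\|K-K_s\|_2\leq\eta\}$ is attained at distance less than
$\eta$ from $K_s$. That point is a local minimizer.

Finally, fitting an intercept subtracts from $\widehat\Gamma$ the outer product
of the vector of sample means. This matrix has norm
$O_P(n/T)=o_P(T^{-1/2})$, and it is absorbed in the error terms above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:universal}]
Fix $0<\epsilon\leq1/2$. Write the vectors of $\R^m$ as $(v_0,\dots,v_d)$, with
blocks in $\R^{pd}$, and define
\[
A(v_0,\dots,v_d)=\epsilon\,(0,v_0,\dots,v_{d-1}).
\]
Let $Q=\sum_{h=0}^d(A^h)'A^h$. This matrix multiplies the $l$-th block by
$q_l=\sum_{h=0}^{d-l}\epsilon^{2h}\in[1,4/3]$. Define an injective linear map
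$v:\R^p\to\R^m$ as follows. The block $v_0(x)$ consists of $d$ copies of $x$.
For $l\geq1$, the block $v_l(x)$ has $N_lx$ in the $l$-th of its $d$ positions
and zeros elsewhere. The blocks $v_1(x),\dots,v_d(x)$ are mutually orthogonal,
so
\begin{equation}
v(x)'QA^hv(x)=\epsilon^hq_h\,x'N_hx,\qquad h=1,\dots,d.
\label{eq:quadrics}
\end{equation}
Let $\Pi$ be the orthogonal projection on the orthogonal complement of the
range of $v$, and put
\[
P=(Q+\epsilon\Pi)^{-1},\qquad\Omega=P-APA'.
\]
In the semidefinite order, $I/2\leq P\leq I$ and hence $\Omega\geq I/4$. Let
$u_t$ be white noise with covariance $\Omega$. The stationary solution of
$z_t=Az_{t-1}+u_t$ has covariance $P$ and satisfies Condition \ref{cond:spec}.
As $\epsilon\to0$, we have $A\to0$ and $P\to I$.

Take a nonzero $K=ba'\in\cK_{k_1,k_2}$. The component $f_t=a(L)'z_t$ is a
nonzero moving average of finite order. So its standardized innovations
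$\nu_t,\nu_{t-1},\dots$ form an orthonormal basis of the closed span of
$f_t,f_{t-1},\dots$. Let $g=\E z_t\nu_t$. Since $\nu_t$ is uncorrelated with
future values of $u$, we have $\E z_t\nu_{t-h}=A^hg$ for $h\geq0$. The
projection of $z_t$ on the present and past of $f$ is thus
$\tilde z_t=\sum_{h=0}^dA^hg\,\nu_{t-h}$, and
\[
G(K)=g'Qg-\E|\tilde z_t-K(L)z_t|^2.
\]
Regressing $\nu_t$ on $z_t$ gives $1=g'P^{-1}g+\E(\nu_t-g'P^{-1}z_t)^2$.
Subtracting,
\begin{equation}
1-G(K)=\epsilon|\Pi g|^2+\E(\nu_t-g'P^{-1}z_t)^2+\E|\tilde z_t-K(L)z_t|^2.
\label{eq:three}
\end{equation}
In particular, $G(K)\leq1$.

Suppose that $G(K)=1$, so that the three terms in \eqref{eq:three} vanish. The
first gives $g=v(x)$ for some $x$, and $P^{-1}g=Qg$. The second gives
$\nu_t=g'Qz_t$ and $g'Qg=1$. Since $\nu_t$ is white noise,
$0=\E\nu_t\nu_{t-h}=g'QA^hg$ for $h\geq1$. By \eqref{eq:quadrics},
$[x]\in\mathcal V$. The third term shows that $K$ equals
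\[
K_{[x]}(\zeta)=\sum_{h=0}^d\zeta^h\,\frac{A^hv(x)v(x)'Q}{v(x)'Qv(x)}.
\]

Conversely, let $[x]\in\mathcal V$ and scale $g=v(x)$ so that $g'Qg=1$. The
component $f_t=g'Qz_t=g'P^{-1}z_t$ satisfies $\E z_tf_{t-h}=A^hg$ for $h\geq0$.
By \eqref{eq:quadrics} it is white noise with unit variance. Hence
$K_{[x]}\in\cK_{0,d}$ has $G(K_{[x]})=g'Qg=1$.

As the maximum $G_{k_1,k_2}$ is attained, this proves (a). If $\mathcal V$ is
not empty, $[x]\mapsto K_{[x]}$ is a continuous map from the compact set
$\mathcal V$ onto $\cI_{k_1,k_2}$. It is injective, because $v(x)$ spans the
range of $K_{[x]}(0)$. So it is a homeomorphism.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hard}]
The partition problem asks whether given integers $\ell_1,\dots,\ell_p$ admit
signs with $\sum_i\pm\ell_i=0$, and it is NP-complete \citep{Karp}. The answer
is yes if and only if the $d=p$ quadratic forms
\[
x_2^2-x_1^2,\quad\dots,\quad x_p^2-x_1^2,\quad\Big(\sum_i\ell_ix_i\Big)^2
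\]
have a common nonzero real root. Apply the construction of Theorem
\ref{theo:universal} to these forms, with $\epsilon=1/2$. The matrices $A$, $P$
and $\Omega$ are rational and can be computed in polynomial time.

We can also write $\Omega=\sum_iw_iw_i'$, with rational vectors $w_i$, in
polynomial time. Indeed, symmetric Gaussian elimination gives such a sum with
positive rational coefficients. A coefficient with numerator $n_1$ and
denominator $n_2$ equals $n_1n_2/n_2^2$. Expand $n_1n_2$ in base two, and note
that each power of two is a sum of at most two squares of integers.

Take $k=d$ and form the data as follows. Start with $2d$ zero vectors. For each
$i$ and each of the two signs, append $\pm(w_i,Aw_i,\dots,A^dw_i)$, followed by
$2d$ zero vectors. A filter $K\in\cK_{d,d}$ has degree at most $2d$, so
different blocks do not interact. The residuals in one block are the
coefficients of the polynomial $\pm(I-K(\zeta))(I-\zeta A)^{-1}w_i$. All the
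residuals add up to zero, so the optimal intercept is zero. Their sum of
squares is
\[
2\sum_i\|(I-K)(I-\zeta A)^{-1}w_i\|_2^2=2\MSE_0(K)=2\{\Tr P-G(K)\}.
\]
By Theorem \ref{theo:universal}(a), the minimum sample error is at most
$\lambda=2(\Tr P-1)/(T-2d)$ if and only if the partition exists.
\end{proof}

\end{document}
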